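# Towards a Simple Guarantee for Sampled Motif-based Graph Partitioning: A Direct Comparison Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the main guarantee of Huang, Li, Bao and Li for their adaptive sampling method SMGP+. It states that an α-approximate partitioner, run on estimated motif weights, is (α−2ε)-approximate on the exact weights with probability at least 1−δ. As published, with no condition on the number of samples per iteration, the statement is false, and we give a counterexample. We prove a corrected statement from one elementary inequality, Markov's inequality and a union bound, without invoking any concentration theorem. In the original sampling model, we obtain the published ratio, confidence and iteration bound under an explicit condition on the samples per iteration. Without that condition, we obtain them after replacing log(1/δ) by log(kⁿ/δ) in the iteration bound, for k parts and n vertices.**

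## I. Introduction

Motif-based graph partitioning (MGP) weights each edge by the number of copies of a small pattern that contain it, and then looks for a partition that keeps much of this weight inside the parts. Exact weights are costly to compute. Huang, Li, Bao and Li [1] therefore estimate them. Their method SMGP+ runs for $t$ iterations, draws $\theta$ subgraphs in each, and revises the sampling distribution between iterations.

Their main result [1, Theorem 4] states that any $\alpha$-approximate partitioning kernel then returns an $(\alpha-2\epsilon)$-approximate solution with probability at least $1-\delta$, provided that

$$t\ \ge\ \tau(\delta):=\frac{(\frac23\epsilon\eta+2\eta^2)\log(1/\delta)}{\epsilon^2\,OPT^2}. \tag{1}$$

Here $OPT$ is the optimal value, and $\eta$ bounds the inverse sampling probabilities. The argument builds a martingale for each edge, bounds its increments and variance, imports a Bernstein-type inequality, and passes from edges to partitions.

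This argument has a gap. Lemma 9 of [1] concerns one fixed partition, but it is applied to all partitions at once, including the one chosen after the samples are seen. The statement itself fails for this reason, so **we do not prove it verbatim, and no proof can.**

We prove a corrected statement by a shorter route, which never shows that any estimate is accurate. The kernel can return a bad partition only if its estimate reaches $\alpha$ times the estimate of an optimal partition. We bound the probability of this event directly. Our contributions are as follows:

1) We prove that $t\theta\ge \eta\log(k^n/\delta)/(\epsilon^2OPT)$ samples suffice in the sampling model of [1], with $t$ and $\theta$ fixed in advance (in Section IV-A). This is linear in $\eta/OPT$, whereas (1) is quadratic.

2) We deduce the published guarantee with (1) unchanged under a lower bound on $\theta$, and for every $\theta$ when $t\ge\tau(\delta/k^n)$ (in Section IV-B).

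3) We show, using triangles in a complete graph, that a correction is unavoidable (in Section V).

## II. Problem Formulation

Let $G$ be a connected graph with $n$ vertices, and let the motif $Q$ be a connected graph with $q\ge2$ vertices. Logarithms are natural.

**Definition 1** (Exact Weight). *An instance is an induced subgraph of $G$ isomorphic to $Q$. The exact weight $\overline w_e$ counts the instances that contain the edge $e$.*

**Definition 2** (Plan). *A plan $\phi$ divides $V(G)$ into $k$ parts. Its value $\overline z(\phi)$ is the total exact weight of its non-crossing edges, those with both ends in one part. We fix a nonempty family $\Phi$ of admissible plans, so $|\Phi|\le k^n$, and put $OPT=\max_{\phi\in\Phi}\overline z(\phi)$.*

In [1], $\Phi$ contains all plans. A smaller family can express balance constraints. We assume $OPT>0$, as (1) does.

**Definition 3** (Approximate Kernel). *Given estimated weights $w_e\ge0$, let $z(\phi)$ be the total estimated weight of the non-crossing edges of $\phi$. For $0<\alpha\le1$, a kernel is $\alpha$-approximate if it always returns a plan $\widehat\phi\in\Phi$ with $z(\widehat\phi)\ge\alpha\max_{\phi\in\Phi}z(\phi)$.*

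## III. Sampling-based Estimation

This section describes the estimator of [1] and proves the two properties of it that we need.

**Subgraph Expansion.** A sample in iteration $j$ starts from an edge drawn from a distribution $\widetilde\pi_j$. It then repeatedly picks a uniformly random edge leaving the current vertex set and adds the outer endpoint, until it has $q$ vertices. The starting edge and the ordered list of added vertices form an *expansion* $\sigma$, whose probability is denoted by $\pi_j(\sigma)$. Let $\mathcal O(I)$ be the set of expansions that produce the instance $I$.

**Sampling Model.** As in the analysis of [1], we assume the following:

- The numbers $t$ and $\theta$ are fixed in advance. We write $T=t\theta$.
- Each $\widetilde\pi_j$ is determined by the earlier iterations and is positive on every edge.
- A constant $\eta$ satisfies $1/\pi_j(\sigma)\le\eta$ for every expansion $\sigma$ of an instance, in all $t$ iterations.

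Our upper bounds hold for every update rule with these properties. The non-adaptive method SMGP is the case $t=1$ with $\widetilde\pi_1$ uniform.

**Edge Weight Estimation.** Number the samples $i=1,\dots,T$. If sample $i$, drawn in iteration $j$, is an expansion $\sigma$ of an instance $I$, put

$$X_i(e)=\frac{\mathbb 1(e\in E(I))}{|\mathcal O(I)|\,\pi_j(\sigma)}.$$

Otherwise put $X_i(e)=0$. The output $\widehat\phi$ of SMGP+ is the kernel's answer for the weights $w_e=\frac1T\sum_iX_i(e)$.

Let $Y_i(\phi)$ be the sum of $X_i(e)$ over the non-crossing edges of $\phi$, so that $z(\phi)=\frac1T\sum_iY_i(\phi)$. Write $\mathbb E_i$ for expectation conditioned on everything that precedes sample $i$.

**Lemma 1.** *For every fixed plan $\phi$, we have $\mathbb E_i[Y_i(\phi)]=\overline z(\phi)$ and $0\le Y_i(\phi)\le\eta$. In particular, $OPT\le\eta$.*

*Proof.* For each edge $e$,

$$\mathbb E_i[X_i(e)]=\sum_{I:\,e\in E(I)}\ \sum_{\sigma\in\mathcal O(I)}\frac{\pi_j(\sigma)}{|\mathcal O(I)|\,\pi_j(\sigma)}=\overline w_e.$$

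Summing over the non-crossing edges gives the mean. An instance $I$ is connected, so each of its edges starts at least one of its expansions. Hence $|E(I)|\le|\mathcal O(I)|$, and $\sum_eX_i(e)\le\eta$. □

Our $\eta$ is the one defined in the proof of [1, Theorem 1]. That paper also describes $\eta$ as a bound on a single edge estimate. If only this weaker property is assumed, Lemma 1 and the upper bounds below hold with $|E(Q)|\,\eta$ in place of $\eta$.

## IV. Theoretical Analysis of SMGP+

### A. A Direct Comparison

We call a plan $\phi\in\Phi$ *bad* if $\overline z(\phi)<(\alpha-2\epsilon)OPT$.

**Theorem 1.** *In the model of Section III, for any $\alpha$-approximate kernel and any $\epsilon>0$,*

$$\mathbb P[\widehat\phi\text{ is bad}]\ \le\ |\Phi|\exp\!\Big(-\frac{\epsilon^2\,t\theta\,OPT}{\eta}\Big).$$

*Proof.* For all $a,b\in[0,1]$,

$$(1+\epsilon)^{a-b}\le1+\epsilon(a-b)+\epsilon^2b. \tag{2}$$

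Indeed, the left side is convex and the right side is affine, so it suffices to check the four corners of the square. Three are immediate, and $(a,b)=(0,1)$ amounts to $1\le1+\epsilon^3$.

Fix an optimal plan $\phi^*$ and a bad plan $\phi$. Put $a_i=Y_i(\phi)/\eta$, $b_i=\alpha Y_i(\phi^*)/\eta$ and $\rho=OPT/\eta$. By Lemma 1, we have $a_i,b_i\in[0,1]$, $\mathbb E_i[a_i-b_i]\le-2\epsilon\rho$ and $\mathbb E_i[b_i]\le\rho$. Thus (2) gives

$$\mathbb E_i\big[(1+\epsilon)^{a_i-b_i}\big]\le1-2\epsilon^2\rho+\epsilon^2\rho\le e^{-\epsilon^2\rho}.$$

Conditioning successively for $i=T,\dots,1$, we find that the product $P=\prod_{i=1}^T(1+\epsilon)^{a_i-b_i}$ has mean at most $e^{-\epsilon^2\rho T}$.

If the kernel returns $\phi$, then $z(\phi)\ge\alpha z(\phi^*)$, which says that $P\ge1$. By Markov's inequality, this has probability at most $e^{-\epsilon^2\rho T}$. Summing over the bad plans completes the proof. □

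### B. Recovering the Published Guarantee

Substituting (1) into Theorem 1 gives two corrected forms of [1, Theorem 4]. The first keeps the published number of iterations, and the second leaves $\theta$ unrestricted.

**Theorem 2.** *In the model of Section III, let $\epsilon>0$ and $0<\delta<1$. With any $\alpha$-approximate kernel, SMGP+ returns an $(\alpha-2\epsilon)$-approximate plan with probability at least $1-\delta$ in each of the following cases:*

*(a) $t\ge\tau(\delta)$ and $\displaystyle\theta\ge\frac{OPT}{2\eta}\Big(1+\frac{\log|\Phi|}{\log(1/\delta)}\Big)$;*

*(b) $t\ge\tau(\delta/|\Phi|)$ and $\theta\ge1$.*

*Proof.* If $t\ge\tau(\delta')$, then $\epsilon^2t\theta\,OPT/\eta\ge(2\theta\eta/OPT)\log(1/\delta')$. In case (a), take $\delta'=\delta$. In case (b), take $\delta'=\delta/|\Phi|$ and use $OPT\le\eta$. Either way the right side is at least $\log(|\Phi|/\delta)$, and Theorem 1 applies. □

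Since $OPT\le\eta$, the condition on $\theta$ in (a) holds whenever $2\theta\ge1+n\log k/\log(1/\delta)$. If $2\eta/OPT$ is at least this quantity, it holds for every $\theta\ge1$.

## V. A Counterexample to the Published Statement

We now show that the condition on $\theta$ cannot be dropped. A small sample touches few vertices, so even an exact kernel is free to place the remaining vertices badly.

We first recall the update rule of [1] for $k=2$. It starts from the uniform distribution. After each iteration it multiplies the probability of the edge $(u,v)$ by

$$\max\big(e^{1-\xi_u/d_u},\,e^{1-\xi_v/d_v}\big)\cdot\log|N_u\cup N_v| \tag{3}$$

and normalizes. Here $N_u$ is the neighborhood of $u$, $d_u$ is its estimated weighted degree, and $\xi_u$ is its non-crossing estimated weight minus its crossing estimated weight.

The case $d_u=0$ is left undefined in [1]. We call the choice $\xi_u/d_u=1$ in that case the *neutral convention*, since it makes the factor of $u$ equal to $1$. When $t=1$, no update affects the output and no convention is needed.

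**Theorem 3.** *Let $0<\alpha\le1$, $\epsilon>0$ and $0<\delta<1$, with $\alpha-2\epsilon>3/5$. Let $t=\lceil7\epsilon^{-2}\log(1/\delta)\rceil$, let $\theta\ge1$, and let $n\ge6t\theta$ be even. Suppose that $t=1$ or that the neutral convention is used. Take $G=K_n$, $Q=K_3$ and $k=2$, with all plans admissible. Then there is a $1$-approximate kernel, and a valid $\eta$, for which (1) holds and SMGP+ returns a bad plan on every run.*

*Proof.* Define the kernel as follows. If at most $n/2$ vertices meet an edge of positive weight, it returns a bisection with all those vertices on one side. Otherwise it returns any plan that maximizes $z$. This kernel is $1$-approximate, because in the first case it cuts no weight. The samples touch at most $3t\theta\le n/2$ vertices, so the first case occurs in every iteration.

Every exact weight is $n-2$, and their total is $W=\binom n2(n-2)$. Separating one vertex from the rest shows that $OPT\ge\frac{n-2}{n}W\ge\frac23W$. Every bisection has value

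$$\frac{n-2}{2(n-1)}\,W\le\frac{n}{2(n-1)}\,OPT\le\frac35\,OPT.$$

Thus the output is always bad.

It remains to verify (1). We claim that every starting edge is drawn uniformly. This is immediate if $t=1$. Otherwise, no estimated weight is ever cut, so $\xi_u/d_u=1$ for all $u$ under the neutral convention. The factor (3) then equals $\log n$ for every edge, which proves the claim.

Each expansion therefore has probability $1/W$, and we may take $\eta=W\le\frac32OPT$. Consequently,

$$\tau(\delta)\le\frac{3\eta^2\log(1/\delta)}{\epsilon^2OPT^2}\le\frac{7\log(1/\delta)}{\epsilon^2}\le t.\qquad\square$$

**Example 1.** *Take $\alpha=0.9$ and $\epsilon=0.1$. For $\delta=0.999$ we have $t=1$, so the published statement fails whatever convention is used. For $\delta=0.01$ we have $t=3224$. Under the neutral convention and for even $n\ge19344\,\theta$, the published success probability is then at least $0.99$, while the true one is $0$.*

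Reading $\eta$ as the largest single edge estimate, here $W/3$, only lowers $\tau(\delta)$, so the counterexample covers that reading too. For fixed $\alpha,\epsilon,\delta$ in the setting of Theorem 3, the bound (1) needs $\theta=\Omega(n)$. This matches the order of the condition in Theorem 2(a).

The same graph and kernel, with all $t\theta$ samples drawn uniformly in one batch, also refute the SMGP guarantee [1, Theorem 2] for every $\delta\in(0,1)$. The appendix gives its corrected form.

## VI. Related Work

The closest earlier work falls into two groups, motif sampling and optimization from samples.

**Motif Sampling.** The algorithms and the form of the guarantee are due to Huang et al. [1]. Their estimator combines the subgraph expansion of Kashtan et al. [2] with Horvitz–Thompson weighting [3], and the unbiasedness in Lemma 1 is the standard computation for such weights. Kapralov et al. [4] study a different task, the construction of sparse graphs that preserve all motif cuts.

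**Optimization from Samples.** Comparing each bad solution directly with an optimal one, and then summing over bad solutions, is the method of Kleywegt, Shapiro and Homem-de-Mello [5] for independent samples and additive error. Bounding an exponential moment by convexity goes back to Hoeffding [6]. Bibaut et al. [7] treat importance-weighted optimization from adaptive data over general function classes.

The closest analysis with an approximate solver is that of Tang, Shi and Xiao [8] for influence maximization. For a fixed sample size, it gives a bound of the same shape as Theorem 1, linear in the range divided by $OPT$. It derives an upper and a lower tail bound from martingale inequalities [9], and divides the error and the failure probability between them. Yang et al. [10] point out a missing union bound elsewhere in that literature, of the same kind as the gap in [1].

We claim none of these general ideas. The simplification here is that inequality (2) handles both plans and the factor $\alpha$ in one step, using only conditional means. It replaces the variance estimates, the imported tail bounds and the division of the error in [1] and [8].

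## VII. Conclusion and Future Work

The published guarantee for SMGP+ needs a correction that accounts for the number of plans. Once corrected, it follows from unbiasedness and an inequality checked at four points, with a sample bound linear in $\eta/OPT$. Our analysis fixes $t$ and $\theta$ in advance, so it does not cover the stopping heuristics used in the experiments of [1]. It also sees the update rule only through $\eta$, and leaves open when that rule provably improves on uniform sampling.

## Appendix

This appendix is not used above. It recovers the constants in two secondary results of [1]. The following lemma is a form of Hoeffding's inequality [6], and its proof is a familiar betting argument (see [11] for this viewpoint).

**Lemma 2.** *Let $\gamma>0$. Suppose that $x_i\in[-1,1]$ is determined by the history through sample $i$, and that $\mathbb E_i[x_i]\le-\gamma$. Then $\mathbb P[\sum_{i=1}^Tx_i\ge0]\le e^{-T\gamma^2/2}$.*

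*Proof.* We may assume $\gamma<1$, since otherwise $x_i=-1$ almost surely. The positive product $\prod_i(1+\gamma x_i)$ has mean at most $(1-\gamma^2)^T$. The weighted AM–GM inequality gives

$$1+\gamma x\ge(1+\gamma)^{(1+x)/2}(1-\gamma)^{(1-x)/2}\qquad(-1\le x\le1).$$

Hence the product is at least $(1-\gamma^2)^{T/2}$ when $\sum_ix_i\ge0$. Markov's inequality bounds the probability of this event by $(1-\gamma^2)^{T/2}\le e^{-T\gamma^2/2}$. □

**The guarantee for SMGP.** In the proof of Theorem 1, apply Lemma 2 to $x_i=a_i-b_i$ with $\gamma=2\epsilon\rho$. The output is bad with probability at most $|\Phi|e^{-2\epsilon^2\rho^2T}$. For SMGP this is at most $\delta$ when

$$\theta\ge\frac{\eta^2\log(|\Phi|/\delta)}{2\epsilon^2OPT^2}.$$

This is the bound of [1, Theorem 2] with $\delta/|\Phi|$ in place of $\delta$.

**The estimate of one edge.** Since $0\le X_i(e)\le\eta$, the event $w_e\ge\overline w_e+\epsilon$ is empty unless $\overline w_e+\epsilon\le\eta$. In that case Lemma 2 applies to $x_i=(X_i(e)-\overline w_e-\epsilon)/\eta$ with $\gamma=\epsilon/\eta$. Likewise, the event $w_e\le\overline w_e-\epsilon$ is empty unless $\overline w_e\ge\epsilon$, and then Lemma 2 applies to $x_i=(\overline w_e-\epsilon-X_i(e))/\eta$.

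Each tail thus has probability at most $\exp(-t\theta\epsilon^2/(2\eta^2))$, which is no larger than the bound in [1, Theorem 3]. Adding the two tails introduces a factor of $2$, which that statement omits.
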